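# On approximating the tensor spectral p-norm and its dual norm within the square root of the partition bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Partitioning a real tensor of dimension $n_1\le\dots\le n_d=n$ into matrix slices determines its spectral $p$-norm and nuclear $p$-norm within the factor $\prod_{k\le d-2}n_k^{1/q}$, where $\frac1p+\frac1q=1$. We show that, for fixed $d\ge3$, $2\le p<\infty$ and $\varepsilon>0$, semidefinite programs of polynomial size determine both norms within $O(n^\varepsilon)$ times the square root of this factor. For equal dimensions, the exponent $\frac{d-2}{2}$ of the published polynomial-time bounds drops to $\frac{d-2}{2q}+\varepsilon$. The programs estimate the value only, and their degree is not explicit. For $1<p<2$ and $d\ge q+1$ we obtain a smaller polynomial improvement for the spectral $p$-norm. The main tool is an exact multiplicativity theorem. It also shows that the complex spectral norm of the Kronecker product of a tensor with its conjugate is multiplicative under Kronecker powers.

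**Keywords** Tensor norm bound · Spectral norm · Nuclear norm · Semidefinite relaxation · Kronecker power

**Mathematics Subject Classification** 15A60 · 15A69 · 90C22 · 68Q17

## 1 Introduction

For $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ and $1\le p\le\infty$, the spectral $p$-norm is the optimal value
$$\|\mathcal T\|_{p_\sigma}=\max\{\mathcal T(x^1,\dots,x^d):\|x^k\|_p=1,\ k=1,\dots,d\}$$
of the multilinear form of $\mathcal T$. Its dual is the nuclear $p$-norm $\|\mathcal T\|_{p_*}$. Both are NP-hard to compute already for $p=2$ and $d=3$ [7, 13], so one asks how well they can be approximated.

Chen and Li [6] bounded these norms by the norms of the subtensors in an arbitrary partition. For matrix slices, as for matrix unfoldings, their upper and lower bounds differ by a factor of at most $n^{(d-2)/q}$ when all dimensions equal $n$ [6, Theorem 4.7].

For $p\ge2$, the best published polynomial-time ratio that we know is of order $(n/\log n)^{(d-2)/2}$. See So [21] for $p=2$, Khot and Naor [18] and Hou and So [16] for $p>2$, and [10, 12] for the nuclear norms. The sum-of-squares bounds of Bhattiprolu et al. [4] have the same exponent at every fixed degree. Recent progress concerns additive errors [3] and the matrix $2\to q$ norm [15].

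In this paper we lower the exponent for every $d\ge3$ and every finite $p\ge2$. A relaxation of constant degree has ratio $O(n^{(d-2)/(2q)+\varepsilon})$ on all tensors, for both norms. For third order tensors the exponents are as follows, with $\varepsilon$ omitted.

| | $p=2$ | $p=3$ | $p=4$ | $p=10$ |
|---|---|---|---|---|
| Partition bound [6] | 1/2 | 2/3 | 3/4 | 9/10 |
| Algorithms in [10, 12, 16, 21] | 1/2 | 1/2 | 1/2 | 1/2 |
| Theorem 3.1 | 1/4 | 1/3 | 3/8 | 9/20 |

The proof has three ingredients.

1. A natural norm of positive semidefinite operators on a tensor space is multiplicative under Kronecker powers (Theorem 3.2).
2. Consequently, if two independent copies of a relaxed solution can have a large inner product, then the solution has a large projection on a genuine subspace (Theorem 3.5).
3. One diagonal scaling converts the $L_p$ geometry of the last two modes into Euclidean geometry for all matrix slices at once (Lemma 3.7). This lets us use the second ingredient when $p>2$.

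Section 2 defines the relaxation and the notation used to analyze it. Section 3 states and proves the main bound. Section 4 treats $1<p<2$ and Kronecker powers, and lists what remains open.

## 2 Preparation

We assume $n_1\le\dots\le n_d=n$ and put $m=d-2$. We write $\|\cdot\|_2$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the matrix spectral and nuclear norms, and $\preceq$ for the semidefinite order. Projectors are orthogonal. The Kronecker product $\boxtimes$ of tensors of equal order is their outer product with corresponding modes merged. For $p\ge2$, let $\hat p=p/(p-2)$ be the exponent conjugate to $p/2$.

### 2.1 The semidefinite relaxation

Let $2\le p<\infty$. The variables are $x^k\in\mathbb R^{n_k}$ for $k\le m$, and $y^j\in\mathbb R^{n_{d-1}}$, $z^j\in\mathbb R^{n_d}$ for $0\le j\le\log_2n$. Put $y=\sum_jy^j$ and $z=\sum_jz^j$. The constraints are
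$$\|x^k\|_2^2\le n_k^{1-2/p},\qquad (y^j_i)^2\le2^{-2j/p},\qquad\|y^j\|_2^2\le2^{j-2j/p},\tag{1}$$
together with the same constraints on $z^j$ as on $y^j$. Unit $L_p$ vectors are feasible: let $y^j$ hold the entries of $y$ ranked $2^j,\dots,2^{j+1}-1$ in absolute value, and likewise for $z$.

Write $f\sqsubseteq g$ if $g-f$ is a sum of terms, each a square times a product of slacks of (1). A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that satisfies $\tilde{\mathbb E}1=1$ and is nonnegative on all such terms of degree at most $D$; compare [19].

**Definition 2.1** For even $D\ge2d$, let $\|\mathcal T\|_{(D)}$ be the maximum of $\tilde{\mathbb E}\,\mathcal T(x^1,\dots,x^m,y,z)$ over pseudo-expectations of degree $D$. Let $\|\cdot\|_{(D)}^*$ be the dual norm.

Clearly $\|\mathcal T\|_{p_\sigma}\le\|\mathcal T\|_{(D)}$. Pseudo-expectations form a spectrahedron of size $n^{O(D)}$, and the unit ball of the dual norm is a linear image of it. Thus both norms are values of semidefinite programs of size $n^{O(D)}$.

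Moments of degree $j$ are at most $n^{j/2}$ in absolute value, and the uniform measure on a small cube is strictly feasible. For fixed $D$, the ellipsoid method [9] therefore approximates both norms in polynomial time. For this purpose one may round the right-hand sides of (1) up to powers of two, which affects only constants.

We need one consequence of (1):
$$\sum_i\mu_i(y_i^j)^2\sqsubseteq1\quad\text{whenever }\mu\ge0\text{ and }\|\mu\|_{\hat p}\le1.\tag{2}$$
Indeed, the constraints on $y^j$ are linear in the vector of squares $(y_i^j)^2$ and force its $L_{p/2}$-norm to be at most one. So (2) follows from linear programming duality.

### 2.2 Sizes of polynomials

We shall argue by contradiction along a sequence of instances with $n\to\infty$ and $D\to\infty$, each equipped with a pseudo-expectation. Limits are taken along a fixed free ultrafilter.

In this setting, a *polynomial* is a sequence of polynomials of bounded degree, with coefficients bounded by $n^{O(1)}$, in a bounded number of independent copies of the variables. We extend $\tilde{\mathbb E}$ multiplicatively to independent copies. Positivity is preserved because Kronecker products of positive semidefinite matrices are positive semidefinite. All certificates for $\sqsubseteq$ have bounded degree. A *polynomial vector* has $n^{O(1)}$ such entries, with uniform bounds. Projectors and coefficient tensors may vary with the instance, but do not depend on the variables.

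Define the *size* of a sequence of numbers $a$, and of a polynomial $f$, by
$$[a]=\lim|a|^{1/\log_2n},\qquad[f]=\sup_{K=2,4,8,\dots}[\tilde{\mathbb E}f^K]^{1/K}.$$
Thus $[n^c]=2^c$, while nonzero constants and powers of $\log n$ have size one. Sizes of polynomials are finite. The supremum is an increasing limit, by the Cauchy–Schwarz inequality.

For a polynomial vector $\xi$ with an independent copy $\xi'$, put
$$s(\xi)=[\|\xi\|_2^2],\qquad\kappa(\xi)=[\langle\xi,\xi'\rangle].$$
We write $\xi^{(t)}$ for the tensor product of $t$ *independent* copies of $\xi$, as opposed to $\xi^{\otimes t}$.

**Proposition 2.2** The following hold.

1. $[\tilde{\mathbb E}f]\le[f]$, $[fg]\le[f][g]$ and $[f^2]=[f]^2$.
2. If $f$ is a sum of $O(\log n)$ polynomials $f_i$, then $[f]\le\sup[f_i]$, where the supremum is over all choices of one index per instance. For boundedly many terms, $[f]\le\max_i[f_i]$.
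3. If $0\sqsubseteq f\sqsubseteq g$, then $[f]\le[g]$. In particular, $[\langle u,v\rangle]^2\le s(u)s(v)$.
4. The tensors $\mathcal Z_\ell=\tilde{\mathbb E}\xi^{\otimes\ell}$ satisfy $[\|\mathcal Z_\ell\|_2]^{2/\ell}\le\kappa(\xi)$, with convergence to $\kappa(\xi)$ along powers of two. For every coefficient tensor $\mathcal N$,
$$[\langle\mathcal N,\xi^{\otimes\ell}\rangle]\le[\|\mathcal N\|_2]\,\kappa(\xi)^{\ell/2}.\tag{3}$$

*Proof* Item 1 follows from the Cauchy–Schwarz inequality. Next, $0\sqsubseteq f\sqsubseteq g$ implies $f^2\sqsubseteq g^2$. Repeated squaring gives item 3, whose last claim uses Lagrange's identity. It also gives $(\sum_{i\le L}f_i)^K\sqsubseteq L^{K-1}\sum_if_i^K$, which proves item 2. Item 4 follows from $\|\mathcal Z_\ell\|_2^2=\tilde{\mathbb E}\langle\xi,\xi'\rangle^\ell$ and $\tilde{\mathbb E}\langle\mathcal N,\xi^{\otimes\ell}\rangle^K=\langle\mathcal N^{\otimes K},\mathcal Z_{\ell K}\rangle$. ∎

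## 3 Bounds of the tensor norms via the relaxation

**Theorem 3.1** Let $d\ge3$, $2\le p<\infty$, $\frac1p+\frac1q=1$ and $\varepsilon>0$. There are $D$ and $C$, depending only on $d,p,\varepsilon$, such that every $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ with $n_1\le\dots\le n_d=n$ satisfies
$$\|\mathcal T\|_{p_\sigma}\le\|\mathcal T\|_{(D)}\le\Gamma\|\mathcal T\|_{p_\sigma},\qquad\|\mathcal T\|_{(D)}^*\le\|\mathcal T\|_{p_*}\le\Gamma\|\mathcal T\|^*_{(D)},$$
where $\Gamma=Cn^\varepsilon\prod_{k=1}^{d-2}n_k^{1/(2q)}$.

We prove the three ingredients in turn and combine them in Sect. 3.4.

### 3.1 A multiplicative norm

This subsection works over $\mathbb C$ in fixed dimensions and does not use Sect. 2. For a positive semidefinite operator $S$ on a product $H_1\otimes\dots\otimes H_K$ of finite-dimensional Hilbert spaces, define
$$h(S)=\max\{|\operatorname{tr}S(A_1\otimes\dots\otimes A_K)|:\|A_j\|_2\le1\}.$$
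By polar decomposition and the Cauchy–Schwarz inequality, the maximum is attained at positive semidefinite $A_j$. We regard $S^{\boxtimes t}$ as an operator on $\bigotimes_jH_j^{\otimes t}$.

**Theorem 3.2** For every $S\succeq0$ and $t\ge1$, we have $h(S^{\boxtimes t})=h(S)^t$.

By padding with zeros we may assume $H_j=\mathbb C^N$. We call the $t$ factors of $(\mathbb C^N)^{\otimes t}$ *sites*. We use standard facts [22] about entropy $H$, mutual information $I$ and relative entropy $\mathrm D$, with natural logarithms.

Fix $v_1,\dots,v_B\in\mathbb C^N$ such that the matrices $v_bv_b^\dagger$ sum to the identity and span all $N\times N$ matrices. Measuring a site means applying this measurement. The first lemma adapts the conditioning argument of Brandão and Harrow [5].

**Lemma 3.3** Given $K,N$ and $\epsilon>0$, there is $\delta>0$ with the following property for all large $t$. For any density matrices $\rho_1,\dots,\rho_K$ on $(\mathbb C^N)^{\otimes t}$, there are disjoint sets of sites $Q,R$ with $k=|Q|\ge\delta t$ and $|R|\le\epsilon k$ such that
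$$\mathbb E_b\,\mathrm D(\rho_j^b\,\|\,\sigma_j^b)\le\epsilon k\qquad(j=1,\dots,K).$$
Here $b$ is the outcome of measuring $R$ in $\rho_j$, $\rho_j^b$ is the conditional marginal on $Q$, and $\sigma_j^b$ is the tensor product of the one-site marginals of $\rho_j^b$.

*Proof* Order the sites uniformly at random. All information quantities below are averaged over the ordering and summed over $j$. Let $O_i$ be the outcome at the $i$th site. By symmetry, $\eta(i)=H(O_{i+1}\mid O_{\le i})$ is nonincreasing, and it lies in $[0,K\ln B]$.

Take a large integer $M$ and set $k_a=M^{2a}\lfloor t/M^{2M+1}\rfloor$ for $0\le a\le M$. Some $a<M$ satisfies $\eta(k_a)-\eta(k_{a+1})\le K\ln B/M$. Let $R$ consist of the first $k_a$ sites and $Q$ of the last $k=Mk_a$ sites.

Fix a position $r$ in $Q$, and let $E$ be the unmeasured system formed by the later positions. For $k_a\le i<k_{a+1}$, monotonicity, the chain rule and symmetry give
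$$I(O_r;E\mid O_R)\le I(O_r;O_{\le i}\mid O_R)+I(O_r;E\mid O_{\le i})\le\frac{K\ln B}M+I(O_{i+1};E\mid O_{\le i}).$$
The outcomes are classical, so the last terms sum over $i$ to at most $Kk\ln N$. Averaging over the $(M^2-1)k_a$ values of $i$ gives $I(O_r;E\mid O_R)=O(1/M)$.

Now apply Pinsker's inequality. The measurement at $r$ has a fixed linear left inverse. Hence, given $O_R$, the joint state of the unmeasured site $r$ and $E$ is at expected trace distance $O(M^{-1/2})$ from the product of its marginals. The constants depend only on $K$ and the measurement. The Alicki–Fannes inequality [1], whose bound does not involve $\dim E$, shows that $I(r;E\mid O_R)\to0$ uniformly as $M\to\infty$.

The sum of these quantities over $r\in Q$ is the average of $\sum_j\mathbb E_b\mathrm D(\rho_j^b\|\sigma_j^b)$ over the orderings. Take $M\ge1/\epsilon$ large enough, and choose an ordering that is no worse than the average. ∎

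The second lemma is a form of the substate theorem of Jain, Radhakrishnan and Sen [17].

**Lemma 3.4** Let $\rho=YY^\dagger$ and $\sigma$ be density matrices, and let $\Lambda>1$. Then $Y=Y'+Y''$ with $Y'Y'^\dagger\preceq\Lambda\sigma$ and $\|Y''\|_2^2\le\eta^2:=(\mathrm D(\rho\|\sigma)+1)/\ln\Lambda$.

*Proof* We show that $Y\in\{\sqrt\Lambda\,\sigma^{1/2}C+Y'':\|C\|_{\rm op}\le1,\ \|Y''\|_2\le\eta\}$. By convex separation, it suffices to prove that
$$|\operatorname{tr}G^\dagger Y|\le\sqrt\Lambda\,\|\sigma^{1/2}G\|_{\rm tr}+\eta\qquad\text{whenever }\|G\|_2=1.$$
The Fuchs–Caves theorem [22] states that, for density matrices $\tau,\sigma$, the fidelity $\|\tau^{1/2}\sigma^{1/2}\|_{\rm tr}$ is the minimum over measurements of $\sum_i\sqrt{\tau_i\sigma_i}$, where $\tau_i,\sigma_i$ are the outcome probabilities. Take an optimal measurement for $\tau=GG^\dagger$ and $\sigma$. Then $|\operatorname{tr}G^\dagger Y|\le\sum_i\sqrt{\tau_i\rho_i}$.

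Outcomes with $\rho_i\le\Lambda\sigma_i$ contribute at most $\sqrt\Lambda\|\sigma^{1/2}G\|_{\rm tr}$. Since $\sum_i\rho_i\ln^+(\rho_i/\sigma_i)\le\mathrm D(\rho\|\sigma)+1$, the other outcomes have $\rho$-probability at most $\eta^2$. They therefore contribute at most $\eta$. ∎

*Proof of Theorem 3.2* Assume $S\ne0$. Put $h_t=h(S^{\boxtimes t})$ and $f(A_1,\dots,A_K)=\operatorname{tr}S^{\boxtimes t}(\bigotimes_jA_j)$. The sequence $h_t$ is supermultiplicative and at most $(\operatorname{tr}S)^t$. So $c=\lim h_t^{1/t}=\sup h_t^{1/t}$ exists, and we must show $c\le h_1$. We proceed in three steps.

(1) *A bound for operators dominated by a product on $Q$.*

Let $|Q|=k$. Suppose that $\operatorname{tr}_{Q^c}A_jA_j^\dagger\preceq\sigma_j$ for each $j$, where $\sigma_j$ is a product of one-site density matrices. We claim that
$$|f(A_1,\dots,A_K)|^2\le h_1^k\,h_{2t-k}.\tag{4}$$
Write $A_j=(\sigma_j^{1/4}\otimes I)C_j$ with $\operatorname{tr}_{Q^c}C_jC_j^\dagger\preceq\sigma_j^{1/2}$. Let $S_Q$ and $S_{Q^c}$ be the Kronecker powers of $S$ on the two sets of sites, and put $G=\operatorname{tr}_{Q^c}\big((I\otimes S_{Q^c})\bigotimes_jC_j\big)$. Since $S_Q\succeq0$,
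$$|f|^2=\Big|\operatorname{tr}S_Q\Big(\bigotimes_j\sigma_j^{1/4}\Big)G\Big|^2\le\operatorname{tr}\Big(S_Q\bigotimes_j\sigma_j^{1/2}\Big)\cdot\operatorname{tr}(S_QG^\dagger G).$$
The first factor splits over the sites of $Q$ and is at most $h_1^k$.

For the second factor, expand $C_j=\sum_{a,b}C_{j,ab}\otimes e_{ab}$ in matrix units on $Q^c$. As $S$ is Hermitian, this factor equals $\operatorname{tr}S^{\boxtimes(2t-k)}(\bigotimes_jF_j)$, where
$$F_j=\sum_{a,b,a',b'}C_{j,ab}^\dagger C_{j,a'b'}\otimes e_{ba}\otimes e_{a'b'}.$$
We have $\|F_j\|_2=\|\sum_{a,b}C_{j,ab}C_{j,ab}^\dagger\|_2\le\|\sigma_j^{1/2}\|_2=1$. This proves (4).

(2) *Decomposing a maximizer.*

Let $A_1,\dots,A_K$ be unit operators attaining $h_t$. Apply Lemma 3.3 to $\rho_j=A_jA_j^\dagger$, and put $\Lambda=e^{\sqrt\epsilon k}$.

For an outcome $b$ on $R$, let $v_b$ be the product of the corresponding measurement vectors. Then $A_j=\sum_bv_b\otimes Y_{j,b}$, where $Y_{j,b}=(v_b^\dagger\otimes I)A_j$. Reshape $Y_{j,b}$ so that only the output indices in $Q$ label its rows. Then $Y_{j,b}Y_{j,b}^\dagger=\pi_{j,b}\rho_j^b$, where $\pi_{j,b}$ is the probability of $b$.

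Apply Lemma 3.4 to each nonzero $Y_{j,b}$ after normalization, and put $A_j'=\sum_bv_b\otimes Y_{j,b}'$. Since $\sum_bv_bv_b^\dagger=I$, for large $t$ we have
$$\|A_j-A_j'\|_2^2\le\sum_b\|Y''_{j,b}\|_2^2\le\frac{\epsilon k+1}{\sqrt\epsilon\,k}\le2\sqrt\epsilon .$$
The multilinear form $f$ has norm $h_t$. Hence $|f(A'_1,\dots,A'_K)|\ge h_t/2$ once $\epsilon$ is small in terms of $K$.

(3) *Conclusion.*

Each term $v_b\otimes Y'_{j,b}$ is $\sqrt{\Lambda\pi_{j,b}}$ times an operator of the kind treated in step (1). For each $j$, these coefficients sum to at most $(\Lambda B^{\epsilon k})^{1/2}$. By (4),
$$h_t^2/4\le(\Lambda B^{\epsilon k})^Kh_1^kc^{2t-k}.$$
Take $k$th roots and let $t\to\infty$. Since $k\ge\delta t$ and $h_t=c^te^{-o(t)}$, we get $c\le h_1e^{K\sqrt\epsilon}B^{K\epsilon}$. Now let $\epsilon\to0$. ∎

### 3.2 From inner products to subspaces

We return to the setting of Sect. 2.2. For a polynomial vector $\xi$, let
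$$\beta(\xi)=\sup_P\frac{s(P\xi)}{[\operatorname{rank}P]^{1/2}},$$
where $P$ ranges over sequences of nonzero projectors.

**Theorem 3.5** Every polynomial vector satisfies $\kappa(\xi)\le\beta(\xi)$.

This is close in spirit to the reweighting theorem of Barak, Kothari and Steurer [2], which uses degree of order $\sqrt n$ up to logarithms. Here only bounded degrees are involved. We first prove a compression lemma by repeated Cauchy–Schwarz steps, in the manner of Gowers [8].

**Lemma 3.6** Let $\xi$ have dimension $N$ and $\kappa=\kappa(\xi)>0$. Let $\rho>(s(\xi)/\kappa)^2$ and $0<\theta<1$. There are an integer $t$ and projectors $P$ on $(\mathbb R^N)^{\otimes t}$ with
$$[\operatorname{rank}P]\le\rho^t\qquad\text{and}\qquad\kappa(P\xi^{(t)})\ge(\theta\kappa)^t.$$

*Proof* Rescale by a power of $n$ so that $s(\xi)=1$. Then $\kappa\le1<\rho$ and $\gamma:=(\rho\kappa^2)^{1/4}>1$. Choose positive integers $R$ with $[R]=\rho$. Let $\ell$ be a large power of two, and put
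$$\mathcal N_0=\mathcal Z_\ell/\|\mathcal Z_\ell\|_2,\qquad\omega=[\|\mathcal Z_\ell\|_2]\,\kappa^{-\ell/2}\le1.$$
By Proposition 2.2, $\omega^{1/\ell}\to1$ as $\ell\to\infty$.

We construct tensors $\mathcal N_i$ of order $\ell-i$ whose modes are copies of $(\mathbb R^N)^{\otimes t}$, where $t=2^i$. Write $\mathcal N_i(\xi)$ for the value at $\xi^{\otimes t}$ in every mode. We maintain two properties.

(a) $\|\mathcal N_i\|_2\le1$ and $[\mathcal N_i(\xi)]\ge(\omega\gamma^i\kappa^{(\ell-i)/2})^t$.

(b) $\mathcal N_i$ is obtained from $\mathcal N_0^{\boxtimes t}$ by applying a linear functional of norm at most $(NR)^{it/4}$ to $i$ modes jointly, and a map of operator norm at most one to each other mode.

Both hold for $i=0$, since $\tilde{\mathbb E}\mathcal N_0(\xi)=\|\mathcal Z_\ell\|_2$.

Given $\mathcal N_i$, let $P_c$ project onto the top $R^t$ left singular vectors of its mode-$c$ unfolding, or onto the whole mode if its dimension is smaller. Then
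$$\mathcal N_i=\mathcal H+\sum_c\mathcal G_c,\qquad\mathcal H=P_1\cdots P_{\ell-i}\,\mathcal N_i,\quad\mathcal G_c=P_1\cdots P_{c-1}(I-P_c)\,\mathcal N_i,$$
where each projector acts on its own mode. If $[\mathcal H(\xi)]\ge[\mathcal N_i(\xi)]$, we stop.

Otherwise, some $c$ satisfies $[\mathcal G_c(\xi)]\ge[\mathcal N_i(\xi)]$. The mode-$c$ unfolding $G$ of $\mathcal G_c$ has $\|G\|_{\rm op}\le R^{-t/2}$ and $\|G\|_2\le1$. Define $\mathcal N_{i+1}=R^{t/2}G^TG$, merging the two copies of each remaining mode. Then $\|\mathcal N_{i+1}\|_2\le1$ and
$$R^{t/2}\mathcal G_c(\xi)^2\sqsubseteq\|\xi\|_2^{2t}\,\mathcal N_{i+1}(\xi),$$
which gives (a). The two copies of mode $c$ are paired by a bilinear form of Frobenius norm at most $(NR)^{t/2}$, including the scaling. This gives (b).

By (3) and (a), $\omega\gamma^i\le1$. So the process stops at some $i\le\ln(1/\omega)/\ln\gamma=o(\ell)$. At that point (3) also gives $[\|\mathcal H\|_2]\ge\omega^t$.

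By (b), $\mathcal H$ is obtained from $\mathcal N_0^{\boxtimes t}$ using maps of rank at most $R^t$ and operator norm at most one on the remaining modes. Let $P$ project onto the sum of their row spaces. Its rank is at most $\ell R^t$.

Put $Y=\xi^{(t)}$, so that $\mathcal Z_\ell^{\boxtimes t}=\tilde{\mathbb E}Y^{\otimes\ell}$. Then
$$\|\mathcal H\|_2^2\,\|\mathcal Z_\ell\|_2^{2t}\le(NR)^{it/2}\;\tilde{\mathbb E}\,\langle Y,Y'\rangle^i\langle PY,PY'\rangle^{\ell-i}.$$
Taking sizes and using $\kappa(Y)\le\kappa^t$, we obtain
$$\kappa(PY)^{1/t}\ge\kappa\cdot\big(\omega^4[NR]^{-i/2}\big)^{1/(\ell-i)}.$$
The last factor tends to one as $\ell\to\infty$. ∎

*Proof of Theorem 3.5* Write $\beta=\beta(\xi)$ and $\kappa=\kappa(\xi)$.

(1) *Projections of independent copies.*

Let $A\succeq0$ be real with $\|A\|_2\le1$. Then $A\preceq\sum_j2^{-j/2}P_j$, where $P_j$ projects onto the eigenvectors ranked $2^j,\dots,2^{j+1}-1$. Hence $[\xi^TA\xi]\le\beta$. The same holds for complex $A\succeq0$ with $\|A\|_2\le1$, by taking the real part.

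Fix a power of two $K$, and let $S=\tilde{\mathbb E}(\xi\xi^T)^{\otimes K}\succeq0$. By Proposition 2.2, $[h(S)]\le\beta^K$. For a projector $P$ on the space of $\xi^{(t)}$, Theorem 3.2 gives, in every instance,
$$\tilde{\mathbb E}\|P\xi^{(t)}\|_2^{2K}=\operatorname{tr}S^{\boxtimes t}P^{\otimes K}\le h(S)^t(\operatorname{rank}P)^{K/2}.$$
Therefore
$$s(P\xi^{(t)})\le\beta^t[\operatorname{rank}P]^{1/2}.\tag{5}$$

(2) *Repeated compression.*

Suppose that $\beta<b<b'<\kappa$. Let $N$ be the dimension of $\xi$. Choose $J$ with $[N](b/b')^{2J}<1$, and $\theta<1$ with $\theta^J\kappa\ge b'$. We claim that for $j=0,\dots,J$ there are $t$ and $P$ such that
$$[\operatorname{rank}P]\le\nu_j^t,\qquad\kappa(P\xi^{(t)})\ge(\theta^j\kappa)^t,\qquad\text{where }\nu_j=[N](b/b')^{2j}.$$

For $j=0$, take $t=1$ and $P=I$. Given the claim for $j<J$, put $\zeta=P\xi^{(t)}$. By (5), $(s(\zeta)/\kappa(\zeta))^2<\nu_{j+1}^t$. Regard $\zeta$ as a vector in the range of $P$, and apply Lemma 3.6 with parameters $\nu_{j+1}^t$ and $\theta^t$. This gives the claim for $j+1$.

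At $j=J$ we have $[\operatorname{rank}P]<1$, so $P=0$ along the ultrafilter. This contradicts $\kappa(P\xi^{(t)})>0$. ∎

### 3.3 A common scaling of the matrix slices

We identify a vector of weights $\mu$ with its diagonal matrix. We use the usual formula for $\|\cdot\|_{q/2}$ also when $q<2$. The next lemma is a minimax argument of Pietsch–Maurey type.

**Lemma 3.7** Let $2\le p<\infty$, and let $A_I$ be finitely many real symmetric $L\times L$ matrices. Suppose that
$$\Big\|\operatorname{diag}\sum_IA_IVA_I\Big\|_{q/2}\le w^2\|\operatorname{diag}V\|_{p/2}\qquad\text{for all }V\succeq0.\tag{6}$$
Then there is $\mu$ with $\mu_i\ge\frac1{3L}$, $\|\mu\|_{\hat p}\le1$ and $\sum_IA_I\mu^{-1}A_I\preceq9w^2\mu$.

*Proof* The function $\Phi(\mu,V)=\operatorname{tr}V(\sum_IA_I\mu^{-1}A_I-9w^2\mu)$ is convex in $\mu$ on the stated compact convex set, and linear in $V$. By the minimax theorem, it suffices to make $\Phi\le0$ for each fixed $V\succeq0$ of trace one.

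Let $a=\operatorname{diag}\sum_IA_IVA_I$ and $b=\operatorname{diag}V$. There are nonnegative $\mu',\mu''$ in the unit $L_{\hat p}$ ball with
$$\sum_ib_i\mu_i'=\|b\|_{p/2},\qquad\sum_{a_i>0}a_i/\mu_i''=\|a\|_{q/2}.$$
The first comes from duality, and for the second we take $\mu''_i$ proportional to $a_i^{1-q/2}$. With $\mu_i=(\mu_i'+\mu_i''+1/L)/3$, we get $\Phi\le3\|a\|_{q/2}-3w^2\|b\|_{p/2}\le0$. ∎

**Lemma 3.8** In the setting of Sect. 2.2, let $u=(y,z)$ and $L=n_{d-1}+n_d$. Let $A_I$ be symmetric $L\times L$ matrices with entries bounded by $n^{O(1)}$, and suppose that $\mu$ and $w$ satisfy the conclusion of Lemma 3.7. Then every polynomial vector $X=(X_I)$ satisfies
$$\Big[\sum_IX_I\,u^TA_Iu\Big]\le[w]\,\kappa(X)^{1/2}.$$

*Proof* Put $\bar u=\mu^{1/2}u$, $B_I=\mu^{-1/2}A_I\mu^{-1/2}$ and $B=\sum_IX_IB_I$. Then $s(\bar u)\le1$ by (2), and $\sum_IB_I^2\preceq9w^2I$. For a power of two $K$, repeated use of Proposition 2.2(3) gives
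$$[\bar u^TB\bar u]^{2K}\le[\bar u^TB^K\bar u]^2\le[\operatorname{tr}B^{2K}].$$

Now $\operatorname{tr}B^{2K}=\langle\mathcal W,X^{\otimes2K}\rangle$, where $\mathcal W$ has entries $\operatorname{tr}B_{I_1}\cdots B_{I_{2K}}$. Moreover,
$$\|\mathcal W\|_2^2\le L\sum_{I_1,\dots,I_{2K}}\|B_{I_1}\cdots B_{I_{2K}}\|_2^2\le L^2(3w)^{4K}.$$
By (3), $[\bar u^TB\bar u]^{2K}\le2[w]^{2K}\kappa(X)^K$. Let $K\to\infty$. ∎

### 3.4 Proof of the main bound

The square root in Theorem 3.1 arises in the following lemma.

**Lemma 3.9** Let $\mathcal T$ be a sequence of tensors with entries bounded by $n^{O(1)}$, and let $W_1,\dots,W_m\ge1$. Suppose that, for all projectors $P_k$ and all polynomial vectors $v^k$,
$$[\mathcal T(P_1v^1,\dots,P_mv^m,y,z)]\le\prod_{k=1}^m\min\{[\operatorname{rank}P_k]^{1/2},W_k\}\,\kappa(v^k)^{1/2}.\tag{7}$$
Then $[\mathcal T(v^1,\dots,v^m,y,z)]\le\prod_k(W_k\,s(v^k))^{1/2}$ for all polynomial vectors $v^k$.

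*Proof* First consider one mode. Suppose that a polynomial vector $\xi$ satisfies
$$[\langle\xi,Pv\rangle]\le a\min\{[\operatorname{rank}P]^{1/2},W\}\,\kappa(v)^{1/2}\qquad\text{for all }P\text{ and }v.$$
Take $v=\xi$. By Theorem 3.5,
$$\kappa(\xi)\le\beta(\xi)\le a\,\kappa(\xi)^{1/2},$$
so $\kappa(\xi)^{1/2}\le a$. Taking also $P=I$ gives $s(\xi)\le a^2W$. Hence $[\langle\xi,v\rangle]\le a(Ws(v))^{1/2}$ for every $v$.

Apply this for $k=1,\dots,m$ in turn, with
$$\xi=\mathcal T(v^1,\dots,v^{k-1},\,\cdot\,,P_{k+1}v^{k+1},\dots,P_mv^m,y,z)$$
and with $a$ equal to the product of the current factors for the other modes. Step $k$ replaces the $k$th factor in (7) by $(W_ks(v^k))^{1/2}$. ∎

*Proof of Theorem 3.1* The bounds on the nuclear $p$-norm follow by duality. So it suffices to prove $\|\mathcal T\|_{(D)}\le\Gamma\|\mathcal T\|_{p_\sigma}$.

Suppose that this fails for every even $D\ge2d$ with $C=D$. Normalize the counterexamples so that $\|\mathcal T\|_{p_\sigma}=1$. Their entries are at most one in absolute value. Thus $\|\mathcal T\|_{(D)}\le n^{O(d)}$, which forces $n\to\infty$. Equip each instance with an optimal pseudo-expectation. Then
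$$[\mathcal T(x^1,\dots,x^m,y,z)]\ge2^\varepsilon\prod_{k\le m}[n_k]^{1/(2q)}.\tag{8}$$

We verify (7) with $W_k=[n_k]^{1/p}$. Fix projectors $P_k$. For $I=(i_1,\dots,i_m)$, put
$$T_I=\mathcal T(P_1e_{i_1},\dots,P_me_{i_m},\cdot,\cdot),\qquad A_I=\begin{pmatrix}0&T_I\\T_I^T&0\end{pmatrix}.$$
Let $g^1,\dots,g^m$ be standard Gaussian vectors, and let $g$ be a centered Gaussian vector with covariance $V$, all independent. Put
$$\zeta=\sum_Ig^1_{i_1}\cdots g^m_{i_m}A_Ig.$$

The $i$th diagonal entry of $\sum_IA_IVA_I$ is $\mathbb E\zeta_i^2$. The $L_1$ and $L_2$ norms of Gaussian polynomials of degree at most $d$ are equivalent, so $(\mathbb E\zeta_i^2)^{1/2}\le C_d\mathbb E|\zeta_i|$. Minkowski's inequality and $\|\mathcal T\|_{p_\sigma}=1$ now give
$$\Big\|\operatorname{diag}\sum_IA_IVA_I\Big\|_{q/2}^{1/2}\le C_d\,\mathbb E\|\zeta\|_q\le2C_d\,\mathbb E\|g\|_p\prod_k\mathbb E\|P_kg^k\|_p .$$
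By the Gaussian moment bound and $p\ge2$,
$$\mathbb E\|g\|_p\le\sqrt p\,\|\operatorname{diag}V\|_{p/2}^{1/2},\qquad\mathbb E\|P_kg^k\|_p\le\min\{\sqrt{\operatorname{rank}P_k},\ \sqrt p\,n_k^{1/p}\}.$$
Thus (6) holds with $[w]=\prod_k\min\{[\operatorname{rank}P_k]^{1/2},W_k\}$.

Apply Lemmas 3.7 and 3.8 with $X=v^1\otimes\dots\otimes v^m$. We have $\kappa(X)\le\prod_k\kappa(v^k)$ and $\sum_IX_Iu^TA_Iu=2\mathcal T(P_1v^1,\dots,P_mv^m,y,z)$. This proves (7).

Finally, (1) gives $s(x^k)\le[n_k]^{1-2/p}$. Lemma 3.9 yields
$$[\mathcal T(x^1,\dots,x^m,y,z)]\le\prod_{k\le m}\big([n_k]^{1/p}[n_k]^{1-2/p}\big)^{1/2}=\prod_{k\le m}[n_k]^{1/(2q)},$$
contradicting (8). ∎

## 4 Discussions and further applications

We first consider $1<p<2$. Here the slice bound requires matrix spectral $p$-norms, for which no polynomial-time constant-factor approximation is known. We instead combine the relaxation for $p=2$ with a partition into fibers.

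Let $\phi(\mathcal T)$ be the largest $L_q$-norm of a fiber of $\mathcal T$ in any mode. Then $\phi(\mathcal T)\le\|\mathcal T\|_{p_\sigma}$ by [6, Proposition 4.3].

**Proposition 4.1** Fix $d\ge3$, $1<p<2$ and $\varepsilon>0$. The spectral $p$-norm of a tensor with all dimensions at most $n$ can be approximated in polynomial time within $O(n^{\alpha+\varepsilon})$, where
$$\alpha=\frac{(d-1)(dq-d-2)}{q(dq-2)}.$$
If $d\ge q+1$, then $\alpha$ is smaller than the partition exponent $(d-2)/q$.

*Proof* Put $a=\frac1p-\frac12$, and let $\|\cdot\|_{(D)}$ denote the relaxation for the exponent $2$. Normalize $\|\mathcal T\|_{p_\sigma}=1$. Then
$$\|\mathcal T(u^1,\dots,u^m,\cdot,\cdot)\|_{\rm op}\le n^{2a}\prod_k\|u^k\|_p.$$

Define $A_I$ as above. The matrix $\sum_IA_I^2$ does not depend on the orthonormal bases used, and it increases with each $P_k$. In each mode we may use an orthonormal basis of the range of $P_k$, whose vectors have $L_p$-norm at most $n^a$. Alternatively, we may enlarge $P_k$ to $I$ and use the standard basis. Hence
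$$\Big\|\sum_IA_I^2\Big\|_{\rm op}^{1/2}\le n^{da}\prod_k\min\{\sqrt{\operatorname{rank}P_k},\,n^{1/q}\}.$$
Apply Lemma 3.8 with $\mu=I$, and then Lemma 3.9, to $n^{-da}\mathcal T$. As in the proof of Theorem 3.1, some fixed $D$ satisfies
$$\|\mathcal T\|_{(D)}=O\big(n^{da+(d-2)/(2q)+\varepsilon/2}\big).\tag{9}$$

Next, split the vectors attaining $\|\mathcal T\|_{p_\sigma}$ into dyadic pieces as in Sect. 2.1. A piece $u^k$ at scale $r_k=2^j$ satisfies $\|u^k\|_p\le1$, $\|u^k\|_1\le r_k^{1/q}$ and $\|u^k\|_2\le r_k^{-a}$. Let $r$ be the geometric mean of $r_1,\dots,r_d$. Using fibers in the mode with the largest $r_k$, we get
$$|\mathcal T(u^1,\dots,u^d)|\le\min\{\phi(\mathcal T)r^{(d-1)/q},\ \|\mathcal T\|_{(D)}r^{-da}\}\le\phi(\mathcal T)^\theta\|\mathcal T\|_{(D)}^{1-\theta},$$
where $\theta=d(q-2)/(dq-2)$.

Thus $(1+\log_2n)^d\phi(\mathcal T)^\theta\|\mathcal T\|_{(D)}^{1-\theta}$ is a computable upper bound on $\|\mathcal T\|_{p_\sigma}$. By (9), it is within the stated ratio. The last claim holds because $\alpha<(d-2)/q$ is equivalent to $dq-2<d(d-1)$. ∎

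Theorem 3.2 also has exact consequences that do not depend on the dimensions. Let $\|\cdot\|_{\mathbb C}$ denote the spectral $2$-norm taken over complex unit vectors. It is not multiplicative under Kronecker products, but for a real tensor two copies already determine its growth rate.

**Proposition 4.2** Every complex tensor $\mathcal T$ satisfies $\|(\mathcal T\boxtimes\overline{\mathcal T})^{\boxtimes t}\|_{\mathbb C}=\|\mathcal T\boxtimes\overline{\mathcal T}\|_{\mathbb C}^t$ for all $t$. In particular, if $\mathcal T$ is real, then
$$\lim_{t\to\infty}\|\mathcal T^{\boxtimes t}\|_{\mathbb C}^{1/t}=\|\mathcal T\boxtimes\mathcal T\|_{\mathbb C}^{1/2}.$$

*Proof* View $\mathcal T$ as a vector, and let $S=\mathcal T\mathcal T^\dagger$. Then $h(S)=\|\mathcal T\boxtimes\overline{\mathcal T}\|_{\mathbb C}$, and Theorem 3.2 applies. The limit exists by supermultiplicativity. ∎

For $M\succeq0$ on $H_1\otimes\dots\otimes H_K$, let $h_{\rm Sep}(M)$ be the maximum of $v^\dagger Mv$ over unit rank-one tensors $v$. The weak multiplicativity question [11, 20] asks whether $h_{\rm Sep}(M^{\boxtimes t})\le h_{\rm Sep}(M)^{ct}$ for all $0\preceq M\preceq I$, with an absolute constant $c>0$. Montanaro [20] obtained $c=\frac12-o(1)$ for random projectors in a range of dimensions.

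**Proposition 4.3** If $0\preceq M\preceq I$, then $h_{\rm Sep}(M^{\boxtimes t})\le h_{\rm Sep}(M)^{t/2}$ for every $t$. The exponent $\frac12$ cannot be increased.

*Proof* View $M^{1/2}$ as a tensor $\mathcal T$ of order $K+1$, with its column index as the last mode. Put $S=\mathcal T\mathcal T^\dagger$. Optimizing over the last mode gives $h(S)=\max\|M^{1/2}XM^{1/2}\|_2$, where $X=\bigotimes_jA_j$ with $A_j\succeq0$ and $\|A_j\|_2=1$. The same formula holds for Kronecker powers, and rank-one choices give $h_{\rm Sep}(M^{\boxtimes t})\le h(S^{\boxtimes t})=h(S)^t$.

Since $X^2$ is a product of density matrices,
$$\|M^{1/2}XM^{1/2}\|_2^2\le\operatorname{tr}M^2X^2\le\operatorname{tr}MX^2\le h_{\rm Sep}(M).$$
This proves the inequality.

Sharpness follows from the well-known example of the antisymmetric projector on $\mathbb C^N\otimes\mathbb C^N$. It has $h_{\rm Sep}(M)=\frac12$, while normalized identity matrices in both modes give $h_{\rm Sep}(M^{\boxtimes2})\ge\frac12(1-\frac1N)$. ∎

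We close with the limits of these results. The proof gives no explicit bound on $D$, and no efficient way to find vectors that attain the guaranteed value. For $p=2$, the exponent $\frac{d-2}4$ is the one known for the sum-of-squares gap on random tensors [14]. For $p\ne2$ we do not claim that our exponents are optimal. As $p\to\infty$ the exponent in Theorem 3.1 tends to $\frac{d-2}2$, so we obtain no improvement on [16, 18] at $p=\infty$.
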